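# Remembering Who Contributed: The Memory of Causal Literals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fandinno's causal literals let a logic program draw conclusions from the fact that an agent was necessary for an event, or contributed to it. When a domain evolves in time, the justifications that these literals inspect grow without bound. We ask how much of the past must be remembered in order to evaluate them. Our setting is a finite set of propositional rules, repeated at every instant, with a fixed set of agents.

If the delay between consecutive labelled rules of a derivation is bounded, a finite automaton suffices, even when contributory literals feed back into the domain. Its size is bounded by the tower function composed with itself a number of times linear in the number of agents. Linearly many compositions are needed in the worst case, and one agent already forces non-elementary size. Without contributory literals, exponentially many nondeterministic states suffice under any labelling. The delay hypothesis cannot be dropped in general: under the customary convention of labelling everything except inertia, it is undecidable whether an atom ever becomes true, already with three agents.

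## 1 Introduction

A basic property of propositional action theories is that the current state summarises the past. However long the history, finitely many bits determine what can happen next. This is why such theories can be read as finite transition systems, and why the existence of a plan is decidable.

Reasoning about responsibility puts this property in doubt. Consider the following variation on the running example of Fandinno (2016), where $\bullet p$ refers to $p$ at the previous instant:

$$
\begin{array}{rl}
r_1: & oil \leftarrow spill(suzy)\\
r_2: & accident \leftarrow oil,\ drive(billy)\\
r_3: & fine(suzy) \leftarrow suzy\ \mathtt{contributed}\ accident\\
r_4: & oil \leftarrow \bullet fine(suzy),\ storm\\
1: & oil \leftarrow \bullet oil,\ not\ cleaned
\end{array}
$$

Rule $r_4$ says that a fined Suzy neglects her tank, which then leaks in a storm. The last rule expresses inertia, and its label $1$ leaves no trace in justifications.

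Whether $r_3$ fires depends on the justifications of $accident$, and these may mention arbitrarily old actions. Moreover, one fine may help to cause the next accident. The nesting of causal literals therefore grows with the history.

The semantics of such programs rests on the causal graphs of Cabalar, Fandinno and Fink (2014a). Fandinno (2016) added necessary and contributory literals, with indirect effects and inertia among the motivations. To our knowledge, nobody has asked whether the resulting action theories are still finite-state.

We answer this question as follows. Section 2 recalls the semantics and introduces time. Section 3 shows that finite memory suffices when there are no contributory literals, and also when the delay between labelled rules is bounded. Section 4 shows that, in the second case, the required number of states can be an iterated tower, with one more iteration for every three agents. Section 5 shows that unlabelled inertia lets contributory literals count, which leads to undecidability. Section 6 discusses related work. All proofs are in the appendix.

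## 2 Causal Programs and Narratives

We first recall the semantics of Fandinno (2016), using the graph presentation of causal values (Cabalar et al. 2014a). The ground programs and label sets that we need are finite.

A *cause* is a reflexive and transitive directed graph whose vertices are labels. We write $G\le H$ when $G\supseteq H$. The product $G*H$ is the transitive closure of $G\cup H$. The application $G\cdot H$ also adds, before closing, an edge from every vertex of $G$ to every vertex of $H$.

A *value* is a $\le$-downward closed set of causes, and a cause is identified with the value it generates. Sum is union, product is intersection, and application distributes over sums. The empty value is $0$ and the empty graph is $1$. Every value $t$ is the sum of the set $\max t$ of its maximal causes.

An *agent* $A$ is a nonempty set of labels. A cause is *$A$-free* if it has no vertex in $A$. Rules have the form $r:p\leftarrow B_1,\dots,B_k$, where $r$ is a label or $1$. In the latter case the rule is *unlabelled*.

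An interpretation $I$ maps atoms to values, and $p$ is true when $I(p)\neq0$. There are three kinds of *positive literals*. Each *selects* some members of $\max I(q)$, and its value is their sum:

- $q$ selects all of them.
- $A\ \mathtt{necessary}\ q$ selects all of them if none is $A$-free, and none otherwise.
- $A\ \mathtt{contributed}\ q$ selects those that are not $A$-free.

The literals $not\ q$ and $not\ not\ q$ have value $1$ when they hold and $0$ otherwise. We abbreviate $not\ not\ q$ as $[q]$.

The reduct $P^I$ evaluates the negated literals in $I$. It replaces each necessary or contributory literal $L$ on an atom $q$ by a monotonic literal $L^I$. All we need from the definition of $L^I$ is that, for $J\le I$,

$$J(L^I)=\sum\{G : L\text{ selects }G\text{ in }I\text{, and }G\le J(q)\}.\tag{1}$$

An interpretation $I$ is a *causal stable model* of $P$ if it is the least model of $P^I$. We use two results of Fandinno (2016). First, this least model is obtained by iterating the direct consequences operator. Second, a stratified program, and in particular an acyclic one, has a unique causal stable model, in which the value of an atom is the sum of $(I(B_1)*\dots*I(B_k))\cdot r$ over its rules.

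**Definition 1 (Description).** A *description* $D$ consists of finitely many rules, a set $Act$ of atoms called *actions*, and finitely many agents. Rule bodies may also contain positive literals $\bullet q$. Each action has a label of the same name. We write $|D|$ for the size of $D$.

**Definition 2 (Narrative).** A *narrative* is a nonempty word $w=w_0\dots w_n$ with $w_i\subseteq Act$. For each $i\le n$, the program $P(D,w)$ contains

- the fact $a_i:a_i$ for every $a\in w_i$, and
- a copy of every rule of $D$, with atoms and labels subscripted by $i$ and with $\bullet q$ read as $q_{i-1}$.

The label $1$ is left unchanged, and the atoms $q_{-1}$ have no rules. An agent owns all subscripted copies of its labels.

For an atom $g$, let $L(D,g)$ be the set of narratives $w_0\dots w_n$ such that $g_n$ is true in some causal stable model of $P(D,w)$. An automaton for $L(D,g)$ remembers enough of the past to decide $g$. A plan for $g$ exists when $L(D,g)\ne\emptyset$. We call $D$ *acyclic* if every $P(D,w)$ is acyclic.

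## 3 Descriptions with Finite Memory

Necessary causes are inexpensive. It is enough to follow the actual history together with one history for each agent, in which that agent's labels may not be used.

**Proposition 1.** *If $D$ has $m$ agents and no contributory literals, then $L(D,g)$ is accepted by a nondeterministic automaton with at most $2^{(m+1)|D|}$ states.*

Contributory literals compare causes by inclusion, so the edges of causes matter too. The following condition says that causes are generated by edges that are short in time.

**Definition 3 (Prompt description).** A *silent chain* is a sequence of rules $\rho_0,\dots,\rho_s$, with $s\ge1$, together with a positive literal of each $\rho_j$, $j\ge1$, whose atom is the head of $\rho_{j-1}$. We require that $\rho_0$ and $\rho_s$ be labelled and the other rules unlabelled. Actions count as labelled facts. The *delay* of the chain is the number of its literals that carry $\bullet$. A description is *prompt* if the delays of its silent chains are bounded.

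In a prompt description all delays are at most $|D|$, since a chain of greater delay repeats a $\bullet$-literal and can be pumped. A description is prompt if only facts and actions are labelled. It is also prompt if every rule containing $\bullet$ is labelled. The example of the introduction is not prompt, because inertia can separate $r_1$ from $r_2$ for arbitrarily long. It becomes prompt when its inertia rule is labelled.

Let $\mathrm{tow}(0)=2$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. We write $\mathrm{tow}^{(j)}$ for the $j$-fold composition of this function.

**Theorem 1 (Finite memory).** *There is a constant $c$ such that, for every prompt description $D$ with $m$ agents and every atom $g$, one can compute a deterministic automaton for $L(D,g)$ with at most*

$$\mathrm{tow}^{(c(m+1))}(|D|)$$

*states. In particular, plan existence is decidable for prompt descriptions.*

No stratification is assumed. The theorem allows recursion through negation and through causal literals, both within an instant and across time.

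For a bounded nesting of causal literals, regularity would follow from the closure properties of finite automata. The difficulty is that the nesting is unbounded. We handle it by induction on the agents that occur in a derivation. At each stage, nested contributory literals repeatedly discard parts of a cause, and only boundedly many of these steps can change what the automata of earlier stages observe.

## 4 The Cost of Each Agent

The form of the bound in Theorem 1 is unavoidable.

**Theorem 2 (Lower bounds).** *For all $d,j\ge1$ there are acyclic descriptions in which only actions are labelled, each with an atom $g$, as follows.*

1. *One has a single agent and size polynomial in $d$, and every nondeterministic automaton for $L(D,g)$ has at least $\mathrm{tow}(d)$ states.*
2. *One has $3j$ agents and size polynomial in $d+j$, and every nondeterministic automaton for $L(D,g)$ has at least $\mathrm{tow}^{(j)}(d)$ states.*

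These descriptions are prompt. Thus the worst case over prompt descriptions with $m$ agents involves $\Theta(m)$ compositions of the tower function.

The proof treats contribution as a subtraction. For values $t$ and $u$, define

$$t\ominus u=\sum\{G\in\max t: G\not\le u\}.$$

This is the co-Heyting difference of McKinsey and Tarski (1946) in the lattice of values. Suppose that no maximal cause of $t$ is $A$-free and every maximal cause of $u$ is $A$-free. Then

$$I(p)=t+u\quad\text{implies}\quad I(A\ \mathtt{contributed}\ p)=t\ominus u.\tag{2}$$

Every maximal cause of the result has a label of $A$, so subtracting the result in turn calls for another agent. The next definition does this bookkeeping.

**Definition 4 (Script).** Fix finitely many *registers*, each with a natural number as its *rank*, and choose one as the output. A *script* is a finite sequence of instructions

$$x:=0,\quad x:=1,\quad x:=\mathit{new},\quad x:=y+z,\quad x:=y*z,\quad x:=y\ominus z.$$

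Here $\mathit{new}$ produces a fresh label. The ranks of $y$ and $z$ are at most that of $x$, and in a subtraction the rank of $z$ is strictly smaller than that of $x$. All registers start at $0$. The script *succeeds* if the final output is not $0$.

Let $s(k,m)$ be the supremum of the numbers $n$ with the following property. Over some set of at most $k$ registers of rank at most $m$, there are scripts $\alpha_1,\dots,\alpha_n$ and $\beta_1,\dots,\beta_n$ such that $\alpha_i\beta_{i'}$ succeeds exactly when $i=i'$.

A description with $m$ agents can execute any such script, supplied as a narrative. Theorem 2 then follows from the next result, which says that three more ranks buy a tower of registers.

**Proposition 2.** *There is a constant $c$ such that, for all $d\ge1$ and $m\ge0$,*

$$s(cd,1)\ge\mathrm{tow}(d)\qquad\text{and}\qquad s\big(c(d+m),\,m+3\big)\ge s\big(\mathrm{tow}(d),\,m\big).$$

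## 5 Unlabelled Inertia

Call a description *conventionally labelled* if every rule has its own label, except for inertia rules $1:p\leftarrow\bullet p,\ not\ \bar p$. This is the labelling used for the Yale shooting scenario by Cabalar and Fandinno (2017). It need not be prompt, and it allows unbounded counting.

The following rules, for $\sigma\in\{0,1\}$, form a *counter*:

$$
\begin{array}{ll}
a^\sigma:\ f^\sigma\leftarrow[reset] &
o:\ t\leftarrow[reset]\\
e^\sigma:\ f^\sigma\leftarrow[inc] &
k^\sigma:\ y\leftarrow q^\sigma,\ [pick^\sigma]\\
d^\sigma:\ f^\sigma\leftarrow\bullet h^\sigma,\ not\ reset &
b^\sigma:\ y\leftarrow\bullet t,\ [test^\sigma]\\
c^\sigma:\ h^\sigma\leftarrow f^\sigma &
s^\sigma:\ z\leftarrow C^\sigma\ \mathtt{contributed}\ y,\ \bullet y,\ [test^\sigma]\\
v^\sigma:\ q^\sigma\leftarrow h^\sigma,\ C^{1-\sigma}\ \mathtt{contributed}\ h^{1-\sigma},\ [inc]\quad &
u:\ t\leftarrow A\ \mathtt{contributed}\ z
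\end{array}
$$

We add inertia rules for $q^0,q^1,y$ and $t$. The agents are $A=\{a^0,a^1\}$, $C^0=\{e^0,o\}$ and $C^1=\{e^1\}$.

The counter is driven by the control atoms $reset$, $inc$, $pick^\sigma$ and $test^\sigma$, at most one of which holds at each instant. The atoms that block inertia are controlled as well:

- $\bar q^\sigma$ holds exactly at resets.
- $\bar t$ holds exactly at resets and tests.
- $\bar y$ holds exactly at the instants that are not tests.

A *decrement* consists of $pick^\sigma$ followed immediately by $test^\sigma$. After a reset, successive decrements use $\sigma=0,1,0,\dots$.

**Proposition 3.** *After a reset, $n$ increments and then $r$ decrements, with arbitrary idle instants between these operations, $t$ is true if and only if $r\le n$.*

Inertia keeps the causes created by all increments available side by side. Each decrement picks one of them. By transitivity, the resulting cause is redundant unless the chosen increment is older than the one chosen before.

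**Theorem 3 (Undecidability).** *For acyclic, conventionally labelled descriptions with three agents, it is undecidable whether $L(D,g)$ is empty. For some such descriptions, $L(D,g)$ is not regular. Both statements hold even with $Act=\emptyset$.*

Labelling the inertia rules of these descriptions makes them prompt, and Theorem 1 then applies. Whether inertia leaves a trace can therefore determine whether a theory is finite-state.

## 6 Conclusions, related work and open issues

Prompt descriptions remain finite-state in the presence of necessary and contributory literals. The worst-case number of states is an iterated tower, with a number of iterations linear in the number of agents. Under the conventional labelling, finite memory and decidability can both fail.

The earlier complexity results for this semantics that we know of concern a given ground program, and hence a fixed horizon (Cabalar et al. 2014b; Fandinno 2016). The closest automata-theoretic work is on temporal causality. Finkbeiner et al. (2024) show that $\omega$-regular effects have $\omega$-regular causes, and Carelli et al. (2025) prove doubly exponential lower bounds in the size of the effect. There, a counterfactual cause is computed for one observed trace and does not feed back into the system. Feedback is the source of the difficulty here.

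Two of our techniques have clear precedents. The types in Lemma 2 adapt the idea behind the local finiteness of intuitionistic formulas with no nesting of implications to the left (Visser et al. 1995; Ilin et al. 2019). The nested codes in Lemma 3 follow the tradition of Stockmeyer (1974) and of Frick and Grohe (2004). Our additions are the application of types to derivations of unbounded depth, the use of codes as addresses inside a causal value, and the counter.

Two questions remain open. Theorem 2 bounds automata, and we have not determined the exact complexity of plan existence for prompt descriptions. We also do not know whether Theorem 3 holds with fewer than three agents.

## References

- Birget, J.-C. 1992. Intersection and union of regular languages and state complexity. *Information Processing Letters* 43.
- Cabalar, P. and Fandinno, J. 2017. Enablers and inhibitors in causal justifications of logic programs. *TPLP* 17. arXiv:1602.06897.
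- Cabalar, P., Fandinno, J. and Fink, M. 2014a. Causal graph justifications of logic programs. *TPLP* 14. arXiv:1409.7281.
- Cabalar, P., Fandinno, J. and Fink, M. 2014b. A complexity assessment for queries involving sufficient and necessary causes. *JELIA*.
- Carelli, M., Finkbeiner, B. and Siber, J. 2025. Closure and complexity of temporal causality. arXiv:2505.10186.
- Fandinno, J. 2016. Deriving conclusions from non-monotonic cause-effect relations. *TPLP* 16. arXiv:1608.00867.
- Finkbeiner, B., Frenkel, H., Metzger, N. and Siber, J. 2024. Synthesis of temporal causality. *CAV*.
- Frick, M. and Grohe, M. 2004. The complexity of first-order and monadic second-order logic revisited. *Annals of Pure and Applied Logic* 130.
- Ilin, J., de Jongh, D. and Yang, F. 2019. NNIL-formulas revisited: universal models and finite model property. arXiv:1908.01635.
- McKinsey, J. C. C. and Tarski, A. 1946. On closed elements in closure algebras. *Annals of Mathematics* 47.
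- Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Stockmeyer, L. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT.
- Thomas, W. 1997. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3. Springer.
- Visser, A., van Benthem, J., de Jongh, D. and Renardel de Lavalette, G. 1995. NNIL, a study in intuitionistic propositional logic. In *Modal Logic and Process Algebra*. CSLI.

## Appendix A. Proof of Results

### A.1 Preliminary facts

If $G\le G'$ and $G\not\le u$, then $G'\not\le u$. Hence, for any finite set $\mathcal G$ of causes, maximal or not,

$$\Big(\sum\mathcal G\Big)\ominus u=\sum\{G\in\mathcal G:G\not\le u\}.\tag{3}$$

In particular, $\ominus$ distributes over sums in its first argument. Equation (2) holds because, under its hypotheses, the maximal causes of $t+u$ with a label in $A$ are exactly the maximal causes of $t$ that are not below $u$.

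Fix a finite ground program $P$. A *proof* $\pi$ of $p$ is a finite tree whose root is a rule $r:p\leftarrow\dots$ of $P$. From each positive literal of this rule hangs a proof of the literal's atom. If these subproofs are $\pi_1,\dots,\pi_k$, we put

$$G(\pi)=(G(\pi_1)*\dots*G(\pi_k))\cdot r.$$

The proof *involves* $A$ if $G(\pi)$ is not $A$-free.

The *guards* of a rule are its negated and doubly negated literals, together with the condition "no cause below the value of $q$ is $A$-free" for each of its literals $A\ \mathtt{necessary}\ q$. Let $\gamma(I)$ be the set of guards that hold in $I$.

Given a set $\gamma$ of guards, a proof is *$\gamma$-valid* if all its guards are in $\gamma$ and every subproof $\pi'$ hanging from a literal $A\ \mathtt{contributed}\ q$ satisfies the following condition.

> (V) $\pi'$ involves $A$, and there is no $\gamma$-valid proof $\pi''$ of $q$ that does not involve $A$ and has $G(\pi'')\subseteq G(\pi')$.

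This is a recursion on the number of agents involved, since $\pi''$ involves fewer agents than $\pi'$. Let $I_\gamma(p)$ be the sum of the graphs of the $\gamma$-valid proofs of $p$.

**Lemma 1.** *The causal stable models of $P$ are exactly the interpretations $I_\gamma$ such that $\gamma(I_\gamma)=\gamma$.*

*Proof.* Fix $I$. Call a proof *admissible* if its guards hold in $I$ and every subproof $\pi'$ hanging from a literal $A\ \mathtt{contributed}\ q$ satisfies the following condition.

> (A) No $A$-free cause $H\subseteq G(\pi')$ has $H\le I(q)$.

Let $I^\#(p)$ be the sum of the graphs of the admissible proofs of $p$. We use two observations about a positive literal $L$ on $q$.

(i) If $L$ selects $G(\pi')$ in $I$, then the guard of $L$, if any, holds. If $L$ is contributory, then (A) holds by maximality.

(ii) If $\pi'$ hangs from $L$ in an admissible proof, then $L$ selects every $G'\in\max I(q)$ with $G'\subseteq G(\pi')$.

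*Step 1: $I$ is a causal stable model if and only if $I=I^\#$.*

Suppose that $I$ is stable. The iterates of the consequences operator of $P^I$ lie below $I$. By (1), (i) and induction, each of their maximal causes is the graph of an admissible proof. Thus $I\le I^\#$. Since $I$ is a model of $P^I$, observation (ii) and induction on height give $G(\pi)\le I(p)$ for every admissible proof $\pi$ of $p$. Thus $I^\#\le I$.

Conversely, suppose that $I=I^\#$. Every selected cause is the graph of an admissible proof, so by (i), $I$ is a model of $P^I$. Let $J\le I$ be the least model. We show that $G(\pi)\le J(p)$ for every admissible proof $\pi$ of $p$, by induction first on the number of edges of $G(\pi)$, counting loops, and then on height.

Let $\pi'$ hang from a literal $L$ on $q$ at the root. Choose $G'\in\max I(q)$ with $G'\subseteq G(\pi')$. Either $G'=G(\pi')$, or $G'$ is the graph of an admissible proof and has fewer edges than $G(\pi)$. In both cases the induction hypothesis gives $G'\le J(q)$. By (ii) and (1), $G(\pi')\le J(L^I)$. As $J$ satisfies the reduct of the root rule, $G(\pi)\le J(p)$. Hence $I=J$.

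*Step 2: if $\gamma=\gamma(I)$ and $I$ equals one of $I^\#$ and $I_\gamma$, then it equals both.*

We show that a proof is valid if and only if it is admissible, by induction first on the number of agents involved and then on height. By the induction hypothesis, we may assume that its immediate subproofs are both valid and admissible.

Let one of them, $\pi'$, hang from $A\ \mathtt{contributed}\ q$. If $\pi'$ does not involve $A$, then (V) fails, and (A) fails because $G(\pi')\le I(q)$. Otherwise, consider the proofs $\pi''$ of $q$ that do not involve $A$ and have $G(\pi'')\subseteq G(\pi')$. They involve fewer agents, so for them validity and admissibility agree. Each of (V) and (A) says that none of them has this property.

The two steps together prove the lemma. ∎

For a set $S$ of agents, an *$S$-proof* is one that involves only agents in $S$. Let $Ag$ be the set of all agents. Then:

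- $q$ is true in $I_\gamma$ exactly when it has a valid $Ag$-proof.
- The guard of $A\ \mathtt{necessary}\ q$ holds in $I_\gamma$ exactly when $q$ has no valid $(Ag\setminus\{A\})$-proof.

In $P(D,w)$ we regard $\gamma$ as a word, whose letter $\gamma_i$ lists the guards assumed at instant $i$. The valid proofs of $q_i$ depend only on the letters of $w$ and $\gamma$ up to $i$.

### A.2 Proof of Proposition 1

Without contributory literals, validity is only a condition on guards. The atoms with a valid $S$-proof at instant $i$ thus form the least model of a Horn program. This program is determined by $w_i$, $\gamma_i$ and the corresponding set of atoms at instant $i-1$.

The automaton stores these sets for $S=Ag$ and for each $S=Ag\setminus\{A\}$, starting with empty sets. At each instant it guesses $\gamma_i$, updates the sets, and checks that $\gamma_i$ contains exactly the guards that hold. It accepts if $g$ belongs to the set for $Ag$. Lemma 1 gives correctness. ∎

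### A.3 Proof of Theorem 1

We first isolate the automata-theoretic argument. Let $\Sigma$ be a finite partially ordered alphabet, and order words of equal length letter by letter.

An *erasing system* has a finite set $Q$ of states, finitely many upward closed regular languages called *tests*, and finitely many clauses. A clause has a conclusion $q\in Q$, an upward closed set of letters, and finitely many premises. It derives $x\vdash q$ for a nonempty word $x$ if the last letter of $x$ is in that set and all premises hold. There are three kinds of premise:

- A premise $q'$ requires $x\vdash q'$.
- A premise $\bullet q'$ requires $x^-\vdash q'$, where $x^-$ is $x$ without its last letter.
- A premise $(q',B)$, for a test $B$, requires some $y\le x$ with $y\vdash q'$ and $y\notin B$.

Derivations are finite. By induction, a derivation of $y\vdash q$ gives one of $x\vdash q$, of no greater height, whenever $y\le x$.

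**Lemma 2.** *Let $N$ be the product of the sizes of given deterministic automata for the tests. Each language $\{x:x\vdash q\}$ has a computable deterministic automaton with at most $\mathrm{tow}(3N+|Q|)$ states.*

*Proof.* Let $\delta(x)$ be the tuple of the residuals $\{s:xs\in B\}$, over all tests $B$. There are at most $N$ such tuples, and we order them by componentwise inclusion. Since tests are upward closed, $y\le x$ implies $\delta(y)\le\delta(x)$. By recursion on $\delta(x)$, define the *type*

$$\tau(x)=\Big(\delta(x),\ \{q:x\vdash q\},\ \{\tau(y):y\le x,\ \delta(y)\ne\delta(x)\}\Big).$$

We claim that $\tau(x)=\tau(x')$ and $xs\vdash q$ imply $x's\vdash q$. We use induction on the height of the derivation, for all $x,x',s,q$ at once.

If $s$ is empty, the second component of the type gives the claim. Otherwise $xs$ and $x's$ have the same last letter, and we apply the same clause. Premises of the first two kinds transfer by the induction hypothesis.

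For a premise $(q',B)$, write the witness as $ys'$, with $y\le x$ and $s'\le s$. If $\delta(y)=\delta(x)$, then $xs'\notin B$, so $xs'$ is also a witness, with a derivation of no greater height. In that case replace $y$ by $x$ and put $y'=x'$. If $\delta(y)\ne\delta(x)$, the third component of the type provides $y'\le x'$ with $\tau(y')=\tau(y)$.

In both cases $\tau(y')=\tau(y)$. The induction hypothesis gives $y's'\vdash q'$, and $\delta(y')=\delta(y)$ gives $y's'\notin B$. Since $y's'\le x's$, the premise holds. This proves the claim.

Words of equal type are therefore Myhill–Nerode equivalent. Let $n_i$ count the types of words $x$ such that every chain of tuples ending in $\delta(x)$ has at most $i$ elements. With $e=N+|Q|$, we have

$$n_0=0,\qquad n_{i+1}\le N\,2^{|Q|}\,2^{n_i}\le2^{n_i+e}.$$

By induction, $n_i+e\le\mathrm{tow}(e+2i)$. Taking $i=N$ gives the bound.

Finally, $x\vdash q$ is decidable, by a least fixpoint computation over words no longer than $x$. A regular language with decidable membership and a known bound on its number of states has a computable minimal automaton. ∎

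**Encoding proofs as words.** Let $D$ be prompt and put $b=|D|$. In a proof, each labelled node that has a labelled proper ancestor gives a *link*, from its label to that of the nearest such ancestor. The *items* of a proof are its labels and links. Its graph is the least cause containing its items.

By promptness, every link $(k_i,l_j)$ has $0\le j-i\le b$. Record this link, and the label $l_j$, at position $j$. A set $X$ of items then becomes a word over a finite alphabet. Let $G(X)$ be the least cause containing $X$, ignoring any item that refers to a negative instant.

We consider words $x=(w,\gamma,X)$ with three tracks, ordered by equality on the first two and inclusion on the third. Let $L(S,p)$ consist of those words for which $p$, at the last instant, has a $\gamma$-valid $S$-proof with all items in $X$. Put

$$B(S,p)=\{(w,\gamma,X): G(Y)\subseteq G(X)\text{ for some }(w,\gamma,Y)\in L(S,p)\}.$$

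This language is upward closed.

The relation $G(Y)\subseteq G(X)$ says that the vertices of $Y$ occur in $X$ and that the endpoints of each link of $Y$ are joined by a directed path in $X$. Reachability is expressed in monadic second-order logic with one set variable for each label of $D$. The relation thus has a formula of size polynomial in $|D|$, with a bounded number of quantifier alternations. The standard translation into automata (Thomas 1997) yields an automaton of elementary size. Hence, if $L(S,p)$ has an automaton of size $f$, then $B(S,p)$ has one of size elementary in $f+|D|$.

Let $\pi'$ be a valid $S$-proof of $q$ at the last instant, with item set $X$. Then $\pi'$ satisfies (V) for $A\ \mathtt{contributed}\ q$ if and only if

$$A\in S\quad\text{and}\quad(w,\gamma,X)\notin B(S\setminus\{A\},q).\tag{4}$$

Indeed, the proofs excluded by (V) are exactly the valid $(S\setminus\{A\})$-proofs of $q$ whose graphs lie in $G(\pi')$. If $\pi'$ does not involve $A$, it is one of them.

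**Induction on $S$.** Assume that the languages for proper subsets of $S$ are regular. We construct an erasing system for $S$.

The *top labels* of a proof are the labels of its labelled nodes that have no labelled proper ancestor. A state is a pair $(p,T)$, where $T$ is a set of labels from the last $b+1$ instants, indexed relative to the last instant. We want $(w,\gamma,X)\vdash(p,T)$ to mean that $p$, at the last instant, has a valid $S$-proof with items in $X$ whose top labels in this window are exactly $T$.

Take any rule or action of $D$ whose label belongs to no agent outside $S$, and whose contributory literals mention only agents in $S$. For every choice of a state $(q,T_q)$ for each of its positive literals, where $q$ is the literal's atom, form a clause as follows.

1. A plain or necessary literal gives the premise $(q,T_q)$. A literal $\bullet q$ gives $\bullet(q,T_q)$. A literal $A\ \mathtt{contributed}\ q$ gives $\big((q,T_q),B(S\setminus\{A\},q)\big)$.
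2. The last letter must contain the guards of the rule or, for an action, its occurrence.
3. Let $U$ be the union of the sets $T_q$, shifted by one instant for $\bullet$-literals and restricted to the window. If the rule is unlabelled, the conclusion is $(p,U)$, where $p$ is its head.
4. If the rule has label $l$, the conclusion is $(p,\{l\})$. The last letter must then also contain $l$ and all links from $U$ to $l$.

In the last case the window loses nothing: all top labels of the subproofs are linked to $l$, so by promptness they lie in the window. Induction on proofs in one direction, and on derivations in the other, shows that $\vdash$ has the intended meaning. For contributory literals, both directions use (4). Since tests are upward closed, a witness $y$ exists exactly when the item set of some suitable subproof is a witness.

The language $L(S,p)$ is the union of the languages of the states $(p,T)$. It is effectively regular by Lemma 2.

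**Conclusion.** By Lemma 1, $w\in L(D,g)$ if and only if there is a word $\gamma$ that lists, at each instant, exactly the guards true in $I_\gamma$, and $I_\gamma$ makes $g$ true at the last instant. These conditions are checked by running the automata for $L(Ag,p)$ and $L(Ag\setminus\{A\},p)$ in parallel, with all items present in the third track. We then project away $\gamma$ and determinise.

Let $f_j$ bound the automata for $L(S,p)$ with $|S|\le j$, and put $f_{-1}=0$. Each erasing system has at most $|D|$ tests and $2^{|D|^{O(1)}}$ states. Hence we may take

$$f_j\le\mathrm{tow}\big(E(f_{j-1}+|D|)\big)$$

for a fixed elementary function $E$. The final automaton has size elementary in $f_m+|D|$. Every elementary function is bounded by a fixed iterate of $\mathrm{tow}$, which gives the stated bound. ∎

### A.4 Proof of Proposition 2

Script values are sums of products of labels, that is, monotone Boolean functions. For a set $X$ of labels, write $X\models f$ when $\prod X\le f$. By (3),

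$$X\models f\ominus g\iff\text{some }Y\subseteq X\text{ has }Y\models f\text{ and }Y\not\models g.\tag{5}$$

**Codes.** There are $N_0=8$ *codes* of height $0$, called colours. A code of height $h+1$ is a set of exactly $\lfloor N_h/2\rfloor$ codes of height $h$. Their number satisfies $N_{h+1}\ge2^{\lfloor N_h/2\rfloor}$, so $N_h\ge4\,\mathrm{tow}(h)$ by induction. We view a code as a tree with coloured leaves.

Fix $d$. We keep registers $col_1,\dots,col_8$ and $u_1,\dots,u_d$ of rank $0$. To *plant* a code of height $d$, a script does the following.

- It creates a fresh label for each leaf, and adds it to the register of the leaf's colour.
- It adds $z*z'$ to $u_h$ for every two leaves $z,z'$ whose lowest common ancestor has height $h$.
- It returns the product of all the leaves, which we call a *tag* for the code.

This takes $O(d)$ registers of rank $0$. Traverse the tree depth first, and keep for the current node of height $h$ the sum $s_h$ of the leaves of its completed children. When a child with leaf sum $s$ is completed, add $s_h*s$ to $u_h$ and then add $s$ to $s_h$.

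The *probe* $\varphi_c$ of a code $c$ is $col_c$ if $c$ is a colour. If $c$ has height $h\ge1$, it is

$$\varphi_c=\prod_{c'\in c}(\varphi_{c'}\ominus u_h).$$

A depth-first evaluation computes it from the current register values, with $O(d)$ registers of rank $1$.

**Lemma 3.** *Let $v$ be a node of a planted tree, let $e$ be its code, and let $X$ be a set of leaves below $v$. Let $c$ be a code of the same height as $e$. If $X\models\varphi_c$, then $c=e$. If $X$ contains all leaves below $v$, then $X\models\varphi_e$.*

*Proof.* Height $0$ is immediate. At height $h\ge1$, a set $Y\subseteq X$ fails $u_h$ exactly when it lies below a single child of $v$. If $X\models\varphi_c$, then (5) and the induction hypothesis show that each $c'\in c$ is the code of a child of $v$. So $c\subseteq e$, and $c=e$ because their sizes agree. For the second assertion, use the full leaf sets of the children as the witnesses in (5). ∎

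For the first inequality of the proposition, let $\alpha_e$ plant $e$ and let $\beta_c$ output $\varphi_c$, for codes $c,e$ of height $d$. Only one tree is planted, so $\alpha_e\beta_c$ succeeds exactly when the set of all its leaves satisfies $\varphi_c$. By Lemma 3, this means $c=e$.

**Addressable storage.** For the second inequality, take at most $\mathrm{tow}(d)$ registers of rank at most $m$. Call them *virtual*, and name them by distinct codes of height $d$. Each virtual register $x$ will have a *live* tag $K_x$ for its code and a stored value $g_x$. Tags no longer in use are *dead*. We maintain

$$
\begin{array}{ll}
T=\sum_xK_x & \text{in a register of rank }2,\\
J=\text{the product of the dead tags} & \text{in a register of rank }2,\\
R_\rho=\sum_{x\text{ of rank }\rho}K_x*g_x\quad & \text{in a register of rank }\rho+3,\text{ for each }\rho\le m.
\end{array}
$$

Distinct tags have disjoint, nonempty sets of labels. We maintain the invariant that no $g_x$ contains a label of a live tag.

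If $x$ has rank $\rho$ and no live tag, the operation $put(x,g)$ plants $x$, obtaining a tag $K_x$. It then adds $K_x$ to $T$ and $K_x*g$ to $R_\rho$.

If $x$ has rank $\rho$ and a live tag, the operation $take(x)$ first computes, in rank $2$,

$$Z:=T\ominus\varphi_x,\qquad K:=T\ominus\sum_{y\ne x}\varphi_y.$$

By (3) and Lemma 3, $K=K_x$ and $Z$ is the sum of the other live tags. The operation returns $R_\rho\ominus Z$, which equals $K_x*g_x$ by the invariant. It then performs

$$R_\rho:=R_\rho\ominus K,\qquad T:=Z,\qquad J:=J*K.$$

This removes exactly the entry of $x$ and makes $K_x$ dead. The returned value therefore contains no label of a live tag.

**Simulation.** Let $\hat g$ be the result of substituting $1$ in $g$ for every label of a dead tag. The value $g$ *represents* $\hat g$. The value returned by $take(x)$ represents the same function as $g_x$. A value without labels of live tags continues to represent the same function when further tags die.

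Substitution commutes with sums and products, and $g\ne0$ exactly when $\hat g\neq0$. For subtraction we have

$$(J*g)\ominus g'=J*(\hat g\ominus\hat g').$$

Indeed, the maximal causes of $J*g$ are the products $J*G$ with $G\in\max\hat g$, and $J*G\le g'$ if and only if $G\le\hat g'$.

The simulation starts with $J:=1$ and with $put(x,0)$ for each virtual $x$. A virtual instruction with target $x$ is simulated in three steps.

1. Take each operand, keep a copy of it, and put it back.
2. Compute the result, using $(J*g)\ominus g'$ for a subtraction. The instructions $0$, $1$ and $\mathit{new}$ are executed directly.
3. Take $x$, discard the returned value, and put the result in $x$.

At the end, the virtual output is taken into the real output.

Values of virtual rank $\rho$ are handled in real rank $\rho+3$, so every instruction respects ranks. Planting and probing use $O(d)$ registers, and everything else uses a constant number per rank. Each virtual instruction is replaced by a fixed script, independent of its context. Thus a family $\alpha_i,\beta_i$ translates into a family of the same size, with the initialisation placed before each $\alpha_i$ and the final $take$ after each $\beta_i$. This proves the second inequality. ∎

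### A.5 Proof of Theorem 2

**Executing scripts.** Fix $k$ registers of rank at most $m$. The description has actions $a^1,\dots,a^m$, agents $A^\rho=\{a^\rho\}$, and one more action for each possible instruction. All its rules are unlabelled. It contains $h^\rho\leftarrow a^\rho$ and $h^\rho\leftarrow\bullet h^\rho$ for $1\le\rho\le m$. Let $H^\rho$ abbreviate the body $h^1,\dots,h^\rho$, which is empty for $\rho=0$.

For an instruction $\iota$ with target $x$ of rank $\rho$, add the rules below, each with the additional literal $[\iota]$.

| Instruction $\iota$ | Rules |
|---|---|
| $x:=0$ | none |
| $x:=1$ | $x\leftarrow H^\rho$ |
| $x:=\mathit{new}$ | $x\leftarrow H^\rho,\iota$ |
| $x:=y+z$ | $x\leftarrow H^\rho,\bullet y$ and $x\leftarrow H^\rho,\bullet z$ |
| $x:=y*z$ | $x\leftarrow H^\rho,\bullet y,\bullet z$ |
| $x:=y\ominus z$ | $aux\leftarrow H^\rho,\bullet y$ and $aux\leftarrow\bullet z$ and $x\leftarrow A^\rho\ \mathtt{contributed}\ aux$ |

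Also add $x'\leftarrow\bullet x',[\iota]$ for every register $x'\ne x$. The description is acyclic and has size polynomial in $k+m$.

A script $\iota_1\dots\iota_n$ is given as the narrative $\{a^1,\dots,a^m\}\{\iota_1\}\dots\{\iota_n\}$. By induction on time, if a register of rank $\rho$ holds $f$, then its atom has the value

$$a^1_0*\dots*a^\rho_0*f.$$

Here the fresh labels are the occurrences of the $\mathit{new}$ actions. The case of subtraction is (2), which applies because $z$ has rank less than $\rho$.

Let $g$ be the output atom. The narrative then belongs to $L(D,g)$ exactly when the script succeeds. We now apply the fooling set argument (Birget 1992). Accepting runs for $\alpha_i\beta_i$ and $\alpha_{i'}\beta_{i'}$, with $i\ne i'$, must be in different states after their first parts, since otherwise $\alpha_i\beta_{i'}$ would be accepted. So a family of $n$ pairs forces $n$ states.

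**Iterating.** Part 1 now follows from $s(cd,1)\ge\mathrm{tow}(d)$.

For part 2, note that $s(k,0)\ge k$: let $\alpha_i$ set the $i$-th register to $1$, and let $\beta_i$ copy that register to the output. Let $c$ be the constant of Proposition 2. Choose $d_0\ge1$ such that $\mathrm{tow}(2d)\ge3c\,\mathrm{tow}(d)$ for all $d\ge d_0$. We claim that

$$s(3cd,3j)\ge\mathrm{tow}^{(j)}(d)\qquad\text{whenever }d\ge\max(d_0,3j).$$

The case $j=0$ has just been shown. For $d\ge\max(d_0,3j+3)$, Proposition 2 and the induction hypothesis give

$$
\begin{aligned}
s(3cd,3j+3)&\ge s\big(c(2d+3j),3j+3\big)\ge s\big(\mathrm{tow}(2d),3j\big)\\
&\ge s\big(3c\,\mathrm{tow}(d),3j\big)\ge\mathrm{tow}^{(j+1)}(d).
\end{aligned}
$$

For arbitrary $d$, apply the claim to $d+d_0+3j$. ∎

### A.6 Proof of Proposition 3

Number the instants so that the reset occurs at $0$. The reset cuts off all earlier causes. Let $E$ be the set of the $n$ instants with an increment.

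**The increments.** For $j\in E\cup\{0\}$ and $j\le i$, let $P^\sigma(j,i)$ be the cause generated by the path

$$\ell\to c^\sigma_j\to d^\sigma_{j+1}\to c^\sigma_{j+1}\to\dots\to c^\sigma_i,$$

where $\ell=a^\sigma_0$ if $j=0$, and $\ell=e^\sigma_j$ otherwise. These are the maximal causes of $h^\sigma_i$. They are incomparable because their first labels differ. The literal $C^\sigma\ \mathtt{contributed}\ h^\sigma_i$ selects those with $j>0$.

After the increments, the value of $q^\sigma$ is therefore the sum of the causes

$$V^\sigma(i,j,j')=\big(P^\sigma(j,i)*P^{1-\sigma}(j',i)\big)\cdot v^\sigma_i,$$

where $i,j'\in E$, $j\in E\cup\{0\}$ and $j,j'\le i$.

Call such a cause *clean* if $j=0$, and *dirty* otherwise. A clean cause has a label of $A$ and none of $C^\sigma$. A dirty cause has a label of $C^\sigma$ and none of $A$. Let $U^\sigma$ and $W^\sigma$ be the sums of the clean and of the dirty causes, respectively.

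**One decrement.** Consider a decrement of parity $\sigma$. Write $k,b,s,u$ for the new labels of the rules it applies, and $t$ for the value of the atom $t$ before it. Suppose that every maximal cause of $t$ has a label of $C^\sigma$.

At the pick, $y$ has the value $(U^\sigma+W^\sigma)\cdot k$. At the test, it has the value $(U^\sigma+W^\sigma)\cdot k+t\cdot b$. By (2), the literal $C^\sigma\ \mathtt{contributed}\ y$ then has the value $W^\sigma\cdot k+t\cdot b$. Nothing is removed by the subtraction, since no maximal cause of this sum contains both $k$ and a label of $A$.

By distributivity, $z$ has the value

$$W^\sigma\cdot k\cdot s\ +\ \big((t\cdot b)*(U^\sigma\cdot k)\big)\cdot s.$$

Applying (2) again, the new value of $t$ is

$$\Big(\big(((t\cdot b)*(U^\sigma\cdot k))\cdot s\big)\ominus\big(W^\sigma\cdot k\cdot s\big)\Big)\cdot u.\tag{6}$$

Each of its maximal causes contains a clean cause of parity $\sigma$, and hence a label of $C^{1-\sigma}$. Initially $t=o_0$, with $o\in C^0$. Our supposition thus holds at every decrement.

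**The surviving causes.** By (3) and (6), the value of $t$ after $r$ decrements is a sum indexed by sequences of clean causes

$$V_1,\dots,V_r,\qquad V_l=V^{\sigma_l}(i_l,0,j_l),$$

of alternating parities. A sequence *survives* step $r$ if it survived the earlier steps and the graph built at step $r$ contains no $V\cdot k$ with $V$ dirty of parity $\sigma=\sigma_r$. We claim that this last condition is equivalent to

$$i_r<j_l\quad\text{for every }l<r\text{ with }\sigma_l\ne\sigma.\tag{7}$$

Suppose that $j=j_l\le i_r$ for such an $l$. The cause $V_l$ supplies the edge $e^\sigma_j\to c^\sigma_j$, and $V_r$ supplies the path from $c^\sigma_j$ to $c^\sigma_{i_r}$. By transitivity, the graph contains $V^\sigma(i_r,j,j_r)\cdot k$, whose first factor is dirty.

Conversely, suppose that the graph contains $V^\sigma(i,j,j')\cdot k$ with $j>0$. The only link into $k$ comes from $v^\sigma_{i_r}$, and no $v$-label precedes another. Hence $i=i_r$. The label $e^\sigma_j$ occurs in the graph, and it can only come from some $V_l$ of the opposite parity with $j_l=j$. Thus $j_l\le i_r$. This proves the claim.

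Since $j_l\le i_l$, condition (7) forces $i_1>i_2>\dots>i_r$ in every surviving sequence. Conversely, every strictly decreasing sequence in $E$ survives if we choose $j_l=i_l$. So $t$ is true after $r$ decrements exactly when $r\le|E|=n$. ∎

### A.7 Proof of Theorem 3

Halting is undecidable for finite programs that act on one positive integer, initially $1$, with two kinds of instruction: multiply by a constant, and divide by a constant if possible, branching on whether it was (Minsky 1967, Chapter 14).

Such a program can be run on two counters, with the current number held in one of them. To execute an instruction, reset the other counter and decrement the first until a decrement fails, that is, leaves $t$ false.

- To multiply by $K$, increment the other counter $K$ times for each successful decrement.
- To divide by $K$, increment it once for every $K$ successful decrements, and keep the remainder in the finite control. If the remainder is not zero, restore the original number by a multiplication in the opposite direction, followed by as many increments as the remainder.

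Between two resets, each counter receives increments and then decrements. Proposition 3 therefore applies throughout.

Take two copies of the counter, with disjoint atoms and labels, and let each of the three agents own its labels in both copies. Encode the deterministic finite control by rules that each have their own label:

- The rules $tick\leftarrow$, $later\leftarrow\bullet tick$ and $start\leftarrow not\ later$ initialise it.
- A transition has the form $state'\leftarrow\bullet state$. Where it branches, it also has the premise $\bullet t$ or $\bullet fail$ for the relevant counter, with $fail\leftarrow not\ t$.
- The control atoms of the counters are derived from the current state.

The counters read the control atoms only under negation, so no causes pass from the control into them. The resulting description is acyclic and conventionally labelled, and it has no actions.

If $g$ marks the halting state, then $L(D,g)$ is nonempty exactly when the program halts. This proves undecidability.

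Finally, take the program that doubles its number forever, and let $g$ hold exactly when a doubling is completed. Then $L(D,g)$ is an infinite language over a one-letter alphabet, with unbounded gaps between the lengths of its words. Such a language is not regular. ∎
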